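# Preserving Identifiability in Linear Causal Models Can Require Quadratic Latent Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear structural equation models with latent variables are often simplified by passing to a larger, canonical model in which all latent variables are sources. Sturma and Drton (2025) showed that this can destroy identifiability. We determine how much latent structure a better simplification must keep in the worst case. A *relaxation* of a model is any model that contains it, up to closure, with the same causal effects among the observed variables. We construct acyclic graphs with $n$ observed nodes that are identifiable by the latent-subgraph criterion, together with one effect that no relaxation identifies unless it has a directed path of $\Omega(n^2)$ latent nodes. The relaxation may have cycles and any number of latent nodes. The order is optimal for acyclic graphs certified by the criterion. If the certificate uses separators of size at most $k$, with $1\le k\le n$, then the worst-case latent depth needed to keep all effects identifiable is $\Theta(kn)$. It drops to $\Theta(n)$ if all instruments in the certificate are previously solved nodes. Finally, we give an identifiable cyclic model on six observed nodes for which every identifiable relaxation has latent feedback.

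## 1 Introduction

Most methods for identifying causal effects in the presence of latent variables first simplify the latent part of the causal graph. The usual choice is the *canonicalization*, which turns each latent node into a source node (Hoyer et al., 2008). In nonparametric acyclic models this step loses nothing (Evans, 2016). In linear models it leads to latent-factor graphs, for which strong identification criteria exist (Barber et al., 2022; Hochsprung et al., 2026). However, Sturma and Drton (2025) showed that canonicalization can enlarge a linear model so much that identifiable effects become unidentifiable. Their *latent-subgraph criterion* (LSC) therefore works on the original graph.

In this paper, we ask whether the simplification can be repaired. Two or three layers of latent nodes, suitably chosen, might conceivably always suffice. Identification theory could then be confined to shallow graphs. We show that this is false, and we find the order of the depth that is needed.

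To be specific, let $G=(\mathcal O\sqcup\mathcal L,D)$ be a directed graph with $n$ observed nodes $\mathcal O$ and latent nodes $\mathcal L$. The variables satisfy $X=\Lambda^\top X+\varepsilon$, where $\Lambda$ is supported on $D$ and the noise terms are independent with variances $\phi_v>0$. The targets of identification are the *semi-direct effects*
$$\overline\Lambda=\Lambda_{\mathcal O,\mathcal O}+\Lambda_{\mathcal O,\mathcal L}(I-\Lambda_{\mathcal L,\mathcal L})^{-1}\Lambda_{\mathcal L,\mathcal O}.$$
The observed covariance matrix is
$$\Sigma=(I-\overline\Lambda)^{-\top}\Omega(I-\overline\Lambda)^{-1}.$$
Here $\Omega$ is the observed covariance matrix in the *latent subgraph* $G_{\rm lat}$, which keeps the edges with a latent tail. We only consider parameters for which the inverses exist.

Canonicalization is a valid simplification because the canonical graph can reproduce every pair $(\overline\Lambda,\Omega)$ of $G$. We call any graph with this property, up to closure, a *relaxation* of $G$. The *latent depth* of a graph is the largest number of nodes on a directed path of latent nodes. Canonical graphs have latent depth at most one.

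**Example 1.1.** Suppose that a latent process evolves over $k$ years of $\ell$ seasons each. For each season, we observe a weighted sum of the process over the years, and a variable correlated with the shocks of that season. We also observe a few indicators for each year. There are $O(k+\ell)$ observed variables, while the latent path has about $k\ell$ nodes. One might hope to replace it by $k$ short parallel paths. We will add confounders and direct effects such that no identifiable relaxation shortens the path by more than a constant factor.

Our main result, Theorem 3.5, gives an acyclic LSC-identifiable graph on $13m+1$ observed nodes with one distinguished effect. Every relaxation that identifies this effect, even up to finitely many values, has latent depth at least $m^2/2-1$. A partial canonicalization shows that this order is optimal for acyclic LSC-identifiable graphs. We also locate the cause of the quadratic growth. The LSC permits certain instruments whose own equations are not yet identified. Without this permission, depth $n$ suffices for acyclic graphs.

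The closest earlier results are the examples in Section 5 of Sturma and Drton (2025), where identifiable graphs of latent depth two and three have unidentifiable canonicalizations. Barber et al. (2022) found related failures for the projection to mixed graphs. These examples each rule out one particular simplification. We know of no earlier depth bound that holds against all relaxations.

Our proof also bears on vertex cut sparsifiers, which are graphs that reproduce all minimum cuts between subsets of $n$ terminals. Kratsch and Wahlström (2020) showed that $\Omega(n^2)$ vertices can be necessary, and He et al. (2021) showed that $O(n^2)$ vertices suffice for acyclic graphs. In the example of Kratsch and Wahlström, all paths between terminals have two edges (He et al., 2021, Lemma 21). We show that cut values can force quadratically many vertices onto a single shortest path.

Section 2 collects definitions. Section 3 presents the lower bounds, and Section 4 the matching upper bounds. Section 5 treats latent feedback. Section 6 proves the combinatorial theorem on which the depth bounds rest. Longer verifications are in Appendices A and B.

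## 2 Preliminaries

Graphs may have directed cycles unless stated otherwise. Walks are directed and may repeat nodes, and paths are walks without repeated nodes. We write $x\leftrightarrow y$, and say that $x$ and $y$ are *confounded*, for a separate latent source node whose only children are $x$ and $y$. The set $\overline{\rm pa}(v)$ consists of the observed nodes $p$ for which $\overline\lambda_{pv}$ is not identically zero.

### 2.1 Relaxations

Let $\mathcal M(G)$ be the set of covariance matrices $\Sigma$ of $G$. Let $\mathcal V(G)$ be the Zariski closure of the set of pairs $(\overline\Lambda,\Omega)$.

**Definition 2.1.** A graph $G'$ is a *relaxation* of $G$ if it has the same observed nodes and $\mathcal V(G)\subseteq\mathcal V(G')$.

The canonicalization is a relaxation by the proof of Lemma 5.2 in Sturma and Drton (2025). Requiring only $\mathcal M(G)\subseteq\mathcal M(G')$ would be too weak. A complete acyclic graph on $\mathcal O$ meets that requirement and is identifiable, but its effects are in general not those of $G$.

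If $G'$ is a relaxation, then the closure of $\mathcal M(G'_{\rm lat})$ is irreducible and contains $\mathcal M(G_{\rm lat})$. Hence a rational function that is defined and nonzero somewhere on $\mathcal M(G_{\rm lat})$ is generically defined and nonzero on $\mathcal M(G'_{\rm lat})$. We say that nonvanishing is *inherited*.

### 2.2 Identifiability

**Definition 2.2.** View the entries of $\overline\Lambda$ and $\Sigma$ as rational functions of the parameters. An effect $\overline\lambda_{pv}$ is *rationally identifiable* if it lies in the field generated over $\mathbb R$ by the entries of $\Sigma$. It is *finitely identifiable* if it is algebraic over this field. A graph has either property if all its effects do.

If an effect is not finitely identifiable, then for generic parameters a continuum of its values is compatible with $\Sigma$.

### 2.3 Treks and certificates

A *trek* from $v$ to $w$ is a pair of walks with a common first node, a left part ending in $v$ and a right part ending in $w$. It is *latent* if both parts lie in $G_{\rm lat}$. A system of treks has *no sided intersection* if its left parts are pairwise disjoint and so are its right parts. A pair $(H_1,H_2)$ *separates* $S_1$ from $S_2$ if each latent trek from $S_1$ to $S_2$ meets $H_1$ on the left or $H_2$ on the right.

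The *trek graph* $\Gamma(G)$ has nodes $v^-,v^+$ and an edge $v^-\to v^+$ for each node $v$ of $G$. It has edges $w^-\to v^-$ and $v^+\to w^+$ for each edge $v\to w$ of $G_{\rm lat}$. Its walks from $v^-$ to $w^+$ are the latent treks from $v$ to $w$.

In any directed graph, let $\kappa(S_1,S_2)$ be the least size of a set of nodes that meets all walks from $S_1$ to $S_2$. The trek separation theorem (Sullivant et al., 2010; for cyclic graphs, Draisma et al., 2013) states that, for generic parameters,
$$\operatorname{rank}\Omega_{S_1,S_2}=\kappa(S_1^-,S_2^+)\quad\text{in }\Gamma(G).\tag{2.1}$$
By Menger's theorem, this is also the largest size of a system of latent treks from $S_1$ to $S_2$ with no sided intersection.

The next definition combines the LSC with its recursion (Sturma and Drton, 2025, Definition 3.4 and Theorem 3.5).

**Definition 2.3.** A *certificate* consists of an ordering of $\mathcal O$ and, for each $v\in\mathcal O$, sets $Y_v,Z_v\subseteq\mathcal O\setminus\{v\}$ and $H_1^v,H_2^v\subseteq\mathcal L$ such that:

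- (i) $|Y_v|=|\overline{\rm pa}(v)|+|Z_v|$, $|Z_v|=|H_1^v|+|H_2^v|$, and $Z_v$ is disjoint from $\overline{\rm pa}(v)\cup Y_v$.
- (ii) $(H_1^v,H_2^v)$ separates $Y_v$ from $Z_v\cup\{v\}$.
- (iii) Some system of treks with no sided intersection joins $Y_v$ to $\overline{\rm pa}(v)\cup Z_v$. All its left parts, and the right parts ending in $Z_v$, lie in $G_{\rm lat}$.
- (iv) Every node of $Z_v$ precedes $v$. So does every node of $Y_v$ that descends from an observed node not separated from $Z_v\cup\{v\}$ by $(H_1^v,H_2^v)$.

A graph with a certificate is *LSC-identifiable*. The *width* of the certificate is $\max_v|Z_v|$. The certificate is *sequential* if, for each $v$, all the instruments in $Y_v$ precede $v$.

Sturma and Drton (2025, Theorems 3.5 and 6.4) prove that LSC-identifiable graphs are rationally identifiable. For $Y=Y_v$, $Z=Z_v$ and generic parameters, there is a vector $\psi$ with $\Omega_{Y,v}=\Omega_{Y,Z}\psi$. Consequently
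$$\begin{pmatrix}[(I-\overline\Lambda)^\top\Sigma]_{Y,\overline{\rm pa}(v)}&\Omega_{Y,Z}\end{pmatrix}\begin{pmatrix}\overline\Lambda_{\overline{\rm pa}(v),v}\\ \psi\end{pmatrix}=[(I-\overline\Lambda)^\top\Sigma]_{Y,v},\tag{2.2}$$
and the coefficient matrix is generically invertible. The width is the quantity that they bound by $k$ in their algorithm.

## 3 Lower Bounds on the Latent Depth

### 3.1 Just-identified graphs

Call $Y\subseteq\mathcal O$ *ancestral* if $\overline{\rm pa}(y)\subseteq Y$ for all $y\in Y$. If $Y_v$ is ancestral, then (ii) implies that (iv) places no requirement on $Y_v$. We may also cancel the invertible factor $[(I-\overline\Lambda)^\top]_{Y,Y}$ in (2.2), which gives
$$\begin{pmatrix}\Sigma_{Y,\overline{\rm pa}(v)}&[\Sigma(I-\overline\Lambda)]_{Y,Z}\end{pmatrix}\begin{pmatrix}\overline\Lambda_{\overline{\rm pa}(v),v}\\ \psi\end{pmatrix}=\Sigma_{Y,v}.\tag{3.1}$$

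**Definition 3.1.** A graph with a certificate is *just-identified* if

- $\dim\mathcal V(G)=\binom{n+1}2$,
- the systems in (iii) consist of latent treks, and
- each $Y_v$ is ancestral or precedes $v$.

For such a graph, solve the systems in the order of the certificate, using (3.1) if $Y_v$ is ancestral and (2.2) otherwise. This defines a rational map $\Psi$ with $\Psi(\Sigma)=\overline\Lambda$. At a generic matrix $\Sigma=\Omega\in\mathcal M(G_{\rm lat})$, the successive coefficient matrices are $\Omega_{Y_v,\overline{\rm pa}(v)\cup Z_v}$, and these are invertible by (2.1). By inheritance, the recursion is also defined generically on $\mathcal M(G'_{\rm lat})$ for every relaxation $G'$.

**Lemma 3.2.** *Let $G'$ be a relaxation of a just-identified graph $G$.*

*(a) If $\overline\lambda_{pv}$ is finitely identifiable in $G'$, then $\Psi_{pv}$ vanishes on $\mathcal M(G'_{\rm lat})$.*

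*(b) Suppose that the columns of $\Psi$ indexed by $v$ and its predecessors vanish on $\mathcal M(G'_{\rm lat})$. Then $\Omega_{Y_v,v}$ lies in the column span of $\Omega_{Y_v,Z_v}$ for generic $\Omega\in\mathcal M(G'_{\rm lat})$.*

*Proof.* (a) Some nonzero polynomial $g$ satisfies $g(\overline\lambda_{pv},\Sigma)=0$ for all parameters of $G'$. Passing to a factor, we may take $g$ irreducible. The identity also holds in $G$, because $\mathcal V(G)\subseteq\mathcal V(G')$.

Since $G$ is rationally identifiable, $\dim\mathcal M(G)=\dim\mathcal V(G)=\binom{n+1}2$. Hence $g(\Psi_{pv}(\Sigma),\Sigma)=0$ identically in the symmetric matrix $\Sigma$. Write $\Psi_{pv}=g_0/g_1$ in lowest terms. By Gauss's lemma, $g(x,\Sigma)$ is a constant multiple of $g_1(\Sigma)x-g_0(\Sigma)$.

Now set the coefficients of all edges of $G'$ with an observed tail to zero. Then $\overline\Lambda=0$ and $\Sigma=\Omega$, so $g_0(\Omega)=0$.

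(b) With these columns equal to zero, both (2.2) and (3.1) read $\Omega_{Y,Z}\psi=\Omega_{Y,v}$. ∎

### 3.2 The construction

Let $k,\ell\ge1$ and $n\ge4k+5\ell$. The graph $G_{k,\ell}$ has the following observed nodes:

- $U=\{u_j\}$, $Q=\{q_j\}$ and $W=\{w_j\}$, for $1\le j\le k$;
- $A=\{a_t\}$, $A'=\{a'_t\}$ and $B=\{b_t\}$, for $1\le t\le\ell$;
- a set $F$ of the remaining $n-3k-3\ell\ge k+2\ell$ nodes.

Put $R=U\cup A\cup A'$ and $C=Q\cup W\cup B$. The core of the graph is the latent path
$$h_{1,0}\to h_{1,1}\to\cdots\to h_{1,\ell}\to h_{2,0}\to\cdots\to h_{k,\ell}.$$
We call $h_{j,0},\dots,h_{j,\ell}$ its $j$-th *round*. For $1\le j\le k$ and $1\le t\le \ell$, add
$$u_j\leftrightarrow h_{j,0},\quad a_t\leftrightarrow h_{j,t},\quad a'_t\leftrightarrow h_{j,t},\qquad h_{j,0}\to q_j,\quad h_{j,t}\to b_t,\quad h_{j,\ell}\to w_j.$$
Add $a'_s\leftrightarrow b_t$ for $t<s$. Confound all pairs within $R$, all pairs within $C$, and each node of $F$ with every other observed node.

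The direct effects are chosen to fit the following table.

| $v$ | $Y_v$ | $Z_v$ | $H_1^v$ | $H_2^v$ |
|---|---|---|---|---|
| $q_1$ | $R\setminus\{u_1\}$ | $\emptyset$ | $\emptyset$ | $\emptyset$ |
| $q_j$, $j\ge2$ | $R\setminus\{u_j\}$ | $\{w_{j-1}\}$ | $\emptyset$ | $\{h_{j-1,\ell}\}$ |
| $w_j$ | $U$ | $\{q_j\}$ | $\emptyset$ | $\{h_{j,0}\}$ |
| $b_t$ | $U\cup\{a_s,a'_s:s\le t\}$ | $W$ | $\emptyset$ | $\{h_{1,t},\dots,h_{k,t}\}$ |
| $a_s$ | $Q\cup\{b_t:t<s\}$ | $U$ | $\{h_{1,0},\dots,h_{k,0}\}$ | $\emptyset$ |

*Table 1: The certificate of $G_{k,\ell}$. For the other nodes, all four sets are empty.*

Each $v\in C$ receives edges from $|Y_v|-|Z_v|$ arbitrarily chosen nodes of $F$. The node $a_s$ receives edges from $a'_1,\dots,a'_{s-1}$. The resulting graph is acyclic. The next lemma is proved in Appendix A.

**Lemma 3.3.** *The graph $G_{k,\ell}$ is just-identified, with a certificate of width $k$ given by Table 1. The map $\Psi$ depends only on the block $\Sigma_{R,C\cup F}$.*

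**Theorem 3.4.** *Every finitely identifiable relaxation of $G_{k,\ell}$ has latent depth at least $k\ell/2-1$.*

*Proof.* Let $G'$ be such a relaxation. We check conditions (C1)–(C7) of Theorem 6.1 in $\Gamma(G')$, using the minus copies of $U\cup A$ and the plus copies of $C$. By (2.1), these are statements about ranks of submatrices of a generic $\Omega\in\mathcal M(G'_{\rm lat})$.

By Lemma 3.2, $\Omega_{Y_v,v}$ lies in the span of $\Omega_{Y_v,Z_v}$ for each row of Table 1. This gives (C2)–(C5). For $i>j$ it also shows that $\omega_{u_iq_1}=0$, and that each term of
$$\omega_{u_iq_1},\ \omega_{u_iw_1},\ \dots,\ \omega_{u_iq_j},\ \omega_{u_iw_j}$$
is a multiple of the previous one. All these entries therefore vanish, as (C1) requires.

The remaining conditions are lower bounds on ranks. These are inherited, so it suffices to find latent treks with no sided intersection in $G_{k,\ell}$. For (C1), follow the latent path. For (C6), take $u_j\leftrightarrow h_{j,0}\to q_j$ and $a_t\leftrightarrow h_{j,t}\to\cdots\to w_j$. For (C7), join $u_j$ to $b_t$ within round $j$, and join $u_i$ to $w_i$ within round $i$ for $i\ne j$.

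Now take a latent trek from $u_1$ to $w_k$ in $G'$ whose two parts are paths. By Theorem 6.1, the numbers of nodes on the two parts sum to at least $k\ell$. Only the last node of each part is observed. Hence one part has at least $k\ell/2-1$ latent nodes. ∎

### 3.3 A single effect

Theorem 3.4 does not say which effect a shallow relaxation loses. We now add an outcome variable such that one effect on it depends on all the constraints.

Start from $G_{m,m}$ with $9m$ observed nodes. Put $P=A'\cup F$ and $T=A\cup C$, so that every edge between observed nodes goes from $P$ to $T$. The graph $\widehat G_m$ is obtained in three steps.

1. Add a set $F'$ of $|P|=4m$ observed nodes, each confounded with every other observed node.
2. For each $p\in P$, add a latent node $p^*$, redirect all edges into $p$ to $p^*$, and add $p^*\to p$.
3. Add an observed node $y$. Add $p^*\to y$ for $p\in P$, $v\to y$ for $v\in T$, and $x\leftrightarrow y$ for $x\in U\cup P$.

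**Theorem 3.5.** *For each $m\ge1$, the graph $\widehat G_m$ is acyclic and LSC-identifiable, and it has $13m+1$ observed nodes. Every relaxation in which the effect $\overline\lambda_{q_1y}$ is finitely identifiable has latent depth at least $m^2/2-1$.*

The proof is in Appendix A. Lemma 3.2 now provides only one equation on $\mathcal M(G'_{\rm lat})$. However, the noise variances of the observed nodes are free in every graph. Expanding the equation in these variances recovers all the constraints of Table 1.

## 4 Matching Upper Bounds

### 4.1 Partial canonicalization

Let $G$ be acyclic and let $K\subseteq\mathcal L$. The graph $G_K$ has the same nodes as $G$. It has an edge $x\to z$ if $z\in\mathcal O\cup K$ and $G$ has a nontrivial path from $x$ to $z$ with all interior nodes in $\mathcal L\setminus K$. Latent nodes outside $K$ become sources, and $G_\emptyset$ is the canonicalization. The operation is an analogue of the neighborhood closure of Kratsch and Wahlström (2020).

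**Theorem 4.1.** *Let $G$ be an acyclic graph with $n$ observed nodes and a certificate of width at most $k$. Then $G$ has an acyclic LSC-identifiable relaxation with at most $kn$ latent nodes that are not sources. Its latent depth is at most $kn+1$.*

*Proof.* Let $K=\bigcup_v(H_1^v\cup H_2^v)$, so that $|K|\le kn$. Give each edge of $G_K$ the sum of the monomials of the paths that define it, and keep all noise variances. A path of $G$ that has latent interior and ends in $\mathcal O$ splits uniquely at its interior nodes in $K$. Hence $\overline\Lambda$ and $\Omega$ are unchanged, and $G_K$ is a relaxation.

From a trek in $G$, delete the nodes of $\mathcal L\setminus K$ other than the common first node. This gives a trek in $G_K$, and every trek in $G_K$ arises in this way. The map preserves the nodes of $\mathcal O\cup K$ on each side. It also preserves whether a part lies in the latent subgraph, and it creates no sided intersections. Semi-direct parents and ancestral relations among observed nodes are unchanged. Thus the certificate of $G$ is a certificate of $G_K$. ∎

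Let $\delta(n,k)$ be the least $d$ such that every acyclic graph with $n$ observed nodes and a certificate of width at most $k$ has a finitely identifiable relaxation of latent depth at most $d$.

**Corollary 4.2.** *For $k\ge1$ and $n\ge4k+5$,*
$$\frac k2\Big\lfloor\frac{n-4k}5\Big\rfloor-1\ \le\ \delta(n,k)\ \le\ kn+1.$$
*Moreover, $\delta(n,k)=\Theta(kn)$ as $n\to\infty$, uniformly in $1\le k\le n$.*

*Proof.* Combine Theorems 3.4 and 4.1. The upper bound holds for all $k$. For $k>n/8$, use $\delta(n,k)\ge\delta(n,\lfloor n/8\rfloor)$. ∎

### 4.2 Sequential certificates

In Table 1, the nodes of $A$ serve as instruments for $B$ before they are solved. The nodes of $B$ then serve as instruments for $A$. The next theorem shows that the use of unsolved instruments is essential for superlinear depth. Its proof is in Appendix B.

**Theorem 4.3.** *Let $G$ have $n$ observed nodes, none of which lies on a directed cycle. If $G$ has a sequential certificate, of any width, then it has an acyclic, rationally identifiable relaxation of latent depth at most $n$.*

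**Example 4.4.** The linear order in Theorem 4.3 is optimal. In $G_{1,\ell}$, the node $w_1$ has no observed parents, and no latent trek joins $a_s$ to $b_t$ for $t<s$. We may therefore use empty sets for $w_1$, and $Y_{a_s}=\{b_t:t<s\}$ with $Z_{a_s}=\emptyset$ for $a_s$. With the ordering
$$F,\ A',\ u_1,\ w_1,\ a_1,\ b_1,\ \dots,\ a_\ell,\ b_\ell,\ q_1,$$
the certificate is sequential. For $n=5\ell+4$, Theorem 3.4 requires latent depth at least $(n-14)/10$.

## 5 Latent Feedback

Canonicalization also removes cycles among latent nodes. The following example shows that acyclic latent structure of any depth can fail to replace them. It has a counterpart in matroid theory, where some gammoids need cyclic digraphs for their representation (see Albrecht, 2018).

Let $G^\circ$ have observed nodes $a_1,a_2,a_3,b_1,b_2,b_3$ and a latent cycle $h_1\to h_2\to h_3\to h_1$. Add $a_i\leftrightarrow h_i$ and $h_{i+1}\to b_i$, with indices modulo three. Confound all pairs among the $a_i$ and all pairs among the $b_i$. Finally, add $a_2\to b_2$, $a_3\to b_3$ and $a_1\to a_3$.

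**Theorem 5.1.** *The graph $G^\circ$ has a certificate of width one. Every finitely identifiable relaxation of $G^\circ$ has a directed cycle of latent nodes.*

*Proof.* Every latent trek from $\{a_i,a_{i+1}\}$ to $\{b_i,b_{i+1}\}$ contains $h_{i+1}$ on the right. Order the nodes as $a_1,a_2,b_1,b_2,b_3,a_3$. Use empty sets for the first three nodes, and the following for the others.

| $v$ | $(Y_v,Z_v,H_1^v,H_2^v)$ | treks for (iii) |
|---|---|---|
| $b_2$ | $(\{a_1,a_2\},\{b_1\},\emptyset,\{h_2\})$ | $a_2$; $\ a_1\leftrightarrow h_1\to h_2\to b_1$ |
| $b_3$ | $(\{a_1,a_3\},\{b_1\},\emptyset,\{h_1\})$ | $a_3$; $\ a_1\leftrightarrow h_1\to h_2\to b_1$ |
| $a_3$ | $(\{b_2,b_3\},\{a_2\},\{h_3\},\emptyset)$ | $b_3\leftarrow h_1\leftrightarrow a_1$; $\ b_2\leftarrow h_3\leftarrow h_2\leftrightarrow a_2$ |

The first two sets $Y_v$ are ancestral, and the third precedes $a_3$. So this is a certificate.

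Let $\rho$ be the product of the coefficients on the cycle. Summing over treks gives
$$\Omega_{(a_1,a_2,a_3),(b_3,b_1,b_2)}=\operatorname{diag}(\alpha)\begin{pmatrix}1&1&1\\ \rho&1&1\\ \rho&\rho&1\end{pmatrix}\operatorname{diag}(\beta),$$
where $\alpha,\beta\in\mathbb R^3$ and $\rho$ vary freely. This block has generic rank three and ranges over a set of dimension six. The other twelve entries of $\Omega$ and the three effects are free. Hence $\dim\mathcal V(G^\circ)=21$, and $G^\circ$ is just-identified.

Let $G'$ be a finitely identifiable relaxation, and work in $\Gamma(G')$ with the nodes $a_i^-$ and $b_i^+$. By inheritance, there is a walk from each $a_i$ to $b_i$, and $\kappa(\{a_1,a_2,a_3\},\{b_1,b_2,b_3\})=3$. By Lemma 3.2, for each pair $i<j$ some node $c_{ij}$ lies on all walks from $\{a_i,a_j\}$ to $\{b_i,b_j\}$.

Suppose that $G'$ has no latent cycle. Then $\Gamma(G')$ has a topological order. The properties just listed are symmetric in the indices, so we may assume that neither $c_{13}$ nor $c_{23}$ comes before $c_{12}$.

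Consider a walk from $\{a_1,a_2\}$ to $b_i$ with $i\in\{1,2\}$. It contains $c_{12}$. Replace its part up to $c_{12}$ by a walk from $a_i$ to $c_{12}$. The new walk contains $c_{i3}$, and by the ordering this node lies on the part that was kept. Hence the original walk contains $c_{i3}$.

All other walks from an $a_i$ to a $b_j$ contain $c_{13}$ or $c_{23}$ by definition. So two nodes meet all these walks, a contradiction. ∎

## 6 Cuts That Force Long Paths

We now prove our main combinatorial tool. It applies to arbitrary directed graphs.

**Theorem 6.1.** *Let $\Gamma$ be a directed graph with node sets $U=\{u_j\}$, $Q=\{q_j\}$, $W=\{w_j\}$ of size $k$, and $A=\{a_t\}$, $B=\{b_t\}$ of size $\ell$. Suppose that, for all indices,*

- *(C1) $\kappa(u_i,q_j)$ and $\kappa(u_i,w_j)$ equal $1$ if $i\le j$, and $0$ otherwise;*
- *(C2) $\kappa(U,\{q_j,w_j\})\le1$;*
- *(C3) $\kappa(A,q_1)=0$, and $\kappa((U\cup A)\setminus\{u_j\},\{w_{j-1},q_j\})\le1$ for $j\ge2$;*
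- *(C4) $\kappa(U\cup\{a_t\},W\cup\{b_t\})\le k$;*
- *(C5) $\kappa(U\cup\{a_s\},Q\cup\{b_t\})\le k$ for $t<s$;*
- *(C6) $\kappa(\{u_j,a_t\},\{q_j,w_j\})=2$;*
- *(C7) $\kappa(U,(W\setminus\{w_j\})\cup\{b_t\})=k$.*

*Then every walk from $u_1$ to $w_k$ contains at least $k\ell$ distinct nodes.*

*Proof.* Let $\Gamma_j$ be the set of nodes that lie on a walk from $u_j$ to $q_j$ or $w_j$. A node in $\Gamma_i\cap\Gamma_j$ with $i>j$ would give a walk from $u_i$ to $q_j$ or $w_j$. So by (C1), the sets $\Gamma_j$ are pairwise disjoint.

We name the nodes of the cuts.

- By (C2), some node $e_j$ lies on all walks from $U$ to $\{q_j,w_j\}$. It belongs to $\Gamma_j$. Put $E=\{e_1,\dots,e_k\}$.
- For $j\ge2$, let $d_j$ be a cut node for (C3). It belongs to $\Gamma_{j-1}$.
- For each $t$, fix a minimum cut for (C4). It meets each $\Gamma_j$, so it has exactly one node $c_{j,t}$ in each and no other nodes. Every walk from $u_j$ to $w_j$ contains $c_{j,t}$.

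We show in five claims that these cuts provide $k\ell$ distinct nodes that no walk from $u_1$ to $w_k$ can avoid.

**Claim 1.** *Every walk from $A$ to $q_j$ contains $e_j$.*

For $j=1$ there is no such walk. For $j\ge2$ the walk contains $d_j$. Replace its part up to $d_j$ by a walk from $u_{j-1}$ to $d_j$ inside $\Gamma_{j-1}$. The new walk contains $e_j$. Since $e_j\notin\Gamma_{j-1}$, this node lies on the part that was kept.

**Claim 2.** *Some walk from $a_t$ to $w_j$ avoids $E$ and contains $c_{j,t}$. Every walk from $U$ to $c_{j,t}$ contains $e_j$.*

By (C6), some walk $\pi$ from $\{u_j,a_t\}$ to $\{q_j,w_j\}$ avoids $e_j$. By the choice of $e_j$ and Claim 1, it runs from $a_t$ to $w_j$. Any walk from $U$ to a node of $\pi$ can be continued along $\pi$, so it must contain $e_j$.

For $i\ne j$, every node of $\Gamma_i$ can be reached from $u_i$ inside $\Gamma_i$, and thus without visiting $e_j$. Hence $\pi$ avoids $\Gamma_i$. It follows that $\pi$ avoids $E$ and meets the cut for (C4) in $c_{j,t}$. This proves both statements.

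**Claim 3.** *Every walk from $U$ to $b_t$ meets $E$. Some walk from $c_{j,t}$ to $b_t$ avoids $E$.*

A walk from $U$ to $b_t$ contains some $c_{i,t}$. By Claim 2, it visits $e_i$ strictly earlier.

By (C7), some path from $U$ to $(W\setminus\{w_j\})\cup\{b_t\}$ avoids $E\setminus\{e_j\}$. It cannot end in $w_i$ with $i\ne j$, so it ends in $b_t$. It therefore visits $e_j$ and later $c_{j,t}$. As it repeats no node, its part from $c_{j,t}$ onwards avoids $E$.

**Claim 4.** *If $t<s$, then every walk from $a_s$ to $b_t$ meets $E$.*

Suppose that such a walk $\pi$ avoids $E$. A minimum cut for (C5) consists of one node in each $\Gamma_i$. Hence $\pi$ contains, for some $i$, a node $x\notin E$ that lies on every walk from $u_i$ to $q_i$.

Take a path from $u_i$ to $q_i$. It visits $E$ only once, at $e_i$. So its part up to $x$ or its part from $x$ onwards avoids $E$. In the first case, joining that part to $\pi$ at $x$ gives a walk from $u_i$ to $b_t$ that avoids $E$, contrary to Claim 3. In the second case, we obtain a walk from $a_s$ to $q_i$ that avoids $E$, contrary to Claim 1.

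Claims 3 and 4 together imply that
$$\text{no walk from } a_s \text{ that avoids } E \text{ contains a node } c_{i,t} \text{ with } t<s.\tag{6.1}$$
With Claim 2, this shows that $e_j,c_{j,1},\dots,c_{j,\ell}$ are distinct. Thus
$$N_j=\{e_i:i\le j\}\cup\{c_{i,t}:i\le j,\ t<\ell\}$$
has $j\ell$ elements.

**Claim 5.** *Every walk $\pi$ from $u_1$ to $w_j$ contains $N_j$.*

We use induction on $j$. The walk $\pi$ contains $e_j$. By Claim 2, a path from $u_j$ to $e_j$ contains no $c_{j,t}$. Continuing this path along $\pi$ gives a walk from $u_j$ to $w_j$, which contains every $c_{j,t}$. So these nodes lie on $\pi$. This settles $j=1$.

Let $j\ge2$. Follow $\pi$ to $e_j$, and continue to $q_j$ inside $\Gamma_j$. This walk contains $d_j\in\Gamma_{j-1}$, so $d_j$ lies on $\pi$.

Let $\pi'$ be the walk from $a_\ell$ to $w_{j-1}$ given by Claim 2. It also contains $d_j$, and it avoids $N_{j-1}$ by (6.1). Follow $\pi$ to $d_j$, and continue along $\pi'$ to $w_{j-1}$. By induction this walk contains $N_{j-1}$, and hence so does $\pi$.

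Claim 5 with $j=k$ proves the theorem. ∎

**Corollary 6.2.** *For each $m\ge1$ there is an acyclic graph with $2m$ source terminals and $3m$ sink terminals with the following property. In every directed graph with the same values of $\kappa$ between sets of sources and sets of sinks, some source and sink are at finite distance at least $m^2-1$.*

*Proof.* Take the latent path of $G_{m,m}$ with its edges into $C$, and add $u_j\to h_{j,0}$ and $a_t\to h_{j,t}$. The separators of Table 1 and the treks in the proof of Theorem 3.4 give (C1)–(C7). ∎

The order $m^2$ is optimal by Theorem 2 of He et al. (2021).

## 7 Discussion

We showed that the loss of identifiability found by Sturma and Drton (2025) cannot be avoided by relaxing to any class of graphs of subquadratic latent depth. If the original model has latent feedback, even the class of all acyclic latent structures can be too small. For acyclic graphs certified by their criterion, keeping only the separator nodes as non-source latent nodes gives the optimal worst-case depth up to a constant factor.

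These are worst-case statements. The examples are densely confounded and have no overidentifying constraints, and typical graphs may admit much shallower relaxations. The certificate in Theorem 3.5 has width proportional to $n$. We do not know whether depth $\Omega(kn)$ is needed for a single effect at every width $k$. We also leave open the optimal constant in Corollary 4.2, and whether depth $O(n^2)$ suffices for rationally identifiable acyclic graphs that the criterion does not certify.

## Appendix A: Proof of the Main Result

**Proof of Lemma 3.3.** Order the nodes as $U,A',F,q_1,w_1,\dots,q_k,w_k,B,A$.

**Claim 1.** *Table 1 is a certificate, and its trek systems can be chosen latent.*

Condition (i) holds by the choice of the direct effects.

For (ii), consider a latent trek from $R$ to $C$. The treks $a'_s\leftrightarrow b_t$ with $t<s$ join no $Y_v$ to $Z_v\cup\{v\}$. Every other trek enters the latent path through a confounder, follows it, and leaves it towards $C$. We go through the rows of the table.

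- A trek to $q_1$ enters at $h_{1,0}$, so it starts in $u_1$.
- A trek from $R\setminus\{u_j\}$ to $\{w_{j-1},q_j\}$ enters at or before $h_{j-1,\ell}$ and leaves at or after it.
- A trek from $U$ to $\{q_j,w_j\}$ enters at or before $h_{j,0}$ and leaves at or after it.
- A trek from $Y_{b_t}$ enters some round $i$ at or before $h_{i,t}$. It cannot leave towards $W\cup\{b_t\}$ before that node.
- A trek from $U$ enters at some $h_{j,0}$. A trek from $a_s$ to $Y_{a_s}$ must continue into a later round, so it also contains some $h_{j,0}$.

In each case the separator lies on the part that ends in $C$, as the table requires.

For (iii), first let $v\in C$. If $v=w_j$, or $v=q_j$ with $j\ge2$, join $u_1$ to the node of $Z_v$ along the latent path. If $v=b_t$, join each $u_j$ to $w_j$ within round $j$. In all cases, match the unused nodes of $Y_v$ to the parents of $v$ in $F$ through their confounders. For $v=a_s$, use $q_j\leftarrow h_{j,0}\leftrightarrow u_j$ for all $j$, and $b_t\leftarrow h_{1,t}\leftrightarrow a'_t$ for $t<s$. None of these systems has a sided intersection.

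For (iv), each $Z_v$ precedes $v$. The set $Y_v$ is ancestral for $v\in C$, and it precedes $v$ for $v\in A$.

**Claim 2.** $\dim\mathcal V(G_{k,\ell})=\binom{n+1}2$.

The upper bound follows from rational identifiability. For the lower bound, the entries of $\Omega$ outside $\Omega_{R,C}$ and its transpose can be varied freely through their own confounders and noise variances. The same holds for the $\binom\ell2$ entries $\omega_{a'_sb_t}$ with $t<s$.

Absorb the coefficients of the latent path into the edges that enter and leave it. The other entries of $\Omega_{R,C}$ then become
$$\omega_{rc}=\sum_{h\le h'}\alpha_{rh}\beta_{h'c}.$$
The sum runs over path nodes with $r\leftrightarrow h$ and $h'\to c$, ordered along the path. There are $3k\ell+3k$ parameters $\alpha_{rh}$ and $\beta_{h'c}$, and they vary freely.

Fix the parameter of $u_1$ to one. The entries $\omega_{u_1q_j}$ and $\omega_{u_1w_j}$ determine the parameters of $Q$ and $W$. The entries $\omega_{u_jq_j}$ then determine those of $U$. For $r\in\{a_t,a'_t\}$, the entry $\omega_{rw_j}$ determines $\sum_{i\le j}\alpha_{rh_{i,t}}$. Similarly, $\omega_{u_jb_t}$ determines $\sum_{i\ge j}\beta_{h_{i,t}b_t}$. Taking differences recovers all remaining parameters. Hence $\Omega_{R,C}$ ranges over a set of dimension at least
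$$3k\ell+3k-1+\tbinom\ell2 .$$
The direct effects vary independently of $\Omega$. Counting the edges into $Q$, $W$, $B$ and $A$, their number is
$$\big(k(k+2\ell-2)+1\big)+k(k-1)+\ell(\ell+1)+\tbinom\ell2 .$$
The two numbers sum to $(k+2\ell)(2k+\ell)=|R|\,|C|$, which proves the claim.

**Claim 3.** *The map $\Psi$ depends only on $\Sigma_{R,C\cup F}$.*

Both $R$ and $C\cup F$ are ancestral. In each row of Table 1, one of these sets contains $Y_v$ and the other contains $Z_v\cup\{v\}$. So (2.2) and (3.1) involve only this block of $\Sigma$, its transpose, and earlier columns of $\Psi$. ∎

**Proof of Theorem 3.5.** The graph is acyclic and has $9m+4m+1$ observed nodes by construction.

**Claim 1.** *The graph $\widehat G_m$ is just-identified.*

The three steps only subdivide the latent treks between distinct old nodes, and they give no old node a new observed parent. So the old certificate remains valid, and the old columns of $\Psi$ are unchanged. Append $F'$ with empty sets, and then $y$ with
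$$Y_y=T\cup F',\qquad Z_y=P,\qquad H_1^y=\emptyset,\qquad H_2^y=\{p^*:p\in P\}.$$
Every latent trek from $Y_y$ to $P\cup\{y\}$ ends with an edge out of some $p^*$, which gives (ii). For (iii), use the trivial treks on $T$, and match $F'$ to $P$ by treks $f'\leftrightarrow p^*\to p$. Conditions (i) and (iv) are immediate.

It remains to count dimensions. Step 1 adds only free entries to $\Omega$. Step 2 does not change $\mathcal V$, since the new coefficients and variances can be absorbed into the old ones. In Step 3, the entries $\omega_{xy}$ with $x\in U\cup P\cup\{y\}$ are free. So are the entries
$$\Omega_{F',y}=\Omega_{F',P}\,\eta,\qquad \eta_p=\lambda_{p^*y}/\lambda_{p^*p},\tag{A.1}$$
because $\Omega_{F',P}$ is generically invertible. The $|T|$ new effects account for the remaining $|T|$ entries of column $y$. This proves the claim.

We next make the formula for the effects on $y$ explicit. Define
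$$\widetilde\Sigma_{T,\cdot}=\Sigma_{T,\cdot}-\Psi_{P,T}^\top\Sigma_{P,\cdot},\qquad \eta=\Sigma_{F',P}^{-1}\Sigma_{F',y},$$
$$N=\widetilde\Sigma_{T,T}-\widetilde\Sigma_{T,P}\Sigma_{F',P}^{-1}\Sigma_{F',T},\qquad r=\widetilde\Sigma_{T,y}-\widetilde\Sigma_{T,P}\,\eta .$$
The nodes of $P\cup F'$ have no observed parents. Eliminating $\psi$ from (2.2) by the rows in $F'$ therefore gives $\Psi_{T,y}=N^{-1}r$.

Let $G'$ be a relaxation in which $\overline\lambda_{q_1y}$ is finitely identifiable. Let $\mathcal W$ be the closure of $\mathcal M(G'_{\rm lat})$. By inheritance, all the expressions above are defined generically on $\mathcal W$. By Lemma 3.2(a), $(N^{-1}r)_{q_1}=0$ on $\mathcal W$.

The variety $\mathcal W$ is irreducible. It is also invariant under adding diagonal matrices, since the observed noise variances enter $\Omega$ only as summands on its diagonal. In an identity on $\mathcal W$, we may therefore compare coefficients of the diagonal entries.

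**Claim 2.** *The vector $r$ vanishes on $\mathcal W$.*

By Lemma 3.3, $\Psi_{P,T}$ involves no diagonal entry of $\Sigma$. Hence, for $v\in T$, the entry $\sigma_{vv}$ does not occur in $r$, and it occurs in $N$ only as a summand of $N_{vv}$.

By Cramer's rule, the determinant of $N$ with column $q_1$ replaced by $r$ vanishes on $\mathcal W$. Its coefficient of $\prod_{v\in T\setminus\{q_1\}}\sigma_{vv}$ is $r_{q_1}$, so $r_{q_1}=0$. For $x\in T\setminus\{q_1\}$, its coefficient of $\prod_{v\in T\setminus\{q_1,x\}}\sigma_{vv}$ is $r_{q_1}N_{xx}-N_{q_1x}r_x$. Thus $N_{q_1x}r_x=0$.

On the latent model of $\widehat G_m$ we have $\Psi=0$, and so
$$N_{q_1x}=\omega_{q_1x}-\Omega_{q_1,P}\,\Omega_{F',P}^{-1}\,\Omega_{F',x}.$$
This is not identically zero, since $\Omega_{q_1,P}\ne0$ generically and $\Omega_{F',x}$ is free. By inheritance and irreducibility, $r_x=0$ on $\mathcal W$.

**Claim 3.** *The matrix $\Psi_{P,T}$ vanishes on $\mathcal W$.*

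For $v\in T$,
$$r_v=\sigma_{vy}-\Sigma_{v,P}\,\eta-\Psi_{P,v}^\top\big(\Sigma_{P,y}-\Sigma_{P,P}\,\eta\big).$$
Neither $\eta$ nor $\Psi_{P,v}$ involves a diagonal entry. So the coefficient of $\sigma_{pp}$ is $\Psi_{pv}\eta_p$, and it vanishes by Claim 2. By (A.1) and inheritance, $\eta_p$ is generically nonzero on $\mathcal W$. Hence $\Psi_{pv}=0$.

By Claim 3 and Lemma 3.2(b), the span relations of Table 1 hold generically on $\mathcal M(G'_{\rm lat})$. The treks used in the proof of Theorem 3.4 are present in $\widehat G_m$, so the lower bounds on ranks are inherited as well. That proof uses nothing else about $G'$, and it gives latent depth at least $m^2/2-1$. ∎

## Appendix B: Other Proofs

**Proof of Theorem 4.3.** Label the observed nodes $1,\dots,n$ in the order of the certificate. We build a graph $G^*$ that generates $\Omega$ one column at a time. It has latent nodes $(i,t)$ for $1\le i\le t\le n$, and the following edges:

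- $(i,t-1)\to(i,t)$ for $i<t$;
- $(z,t-1)\to(t,t)$ for $z\in Z_t$;
- $(i,t)\leftrightarrow(t,t)$ for $i<t$ with $i\notin Y_t$;
- $(i,n)\to i$ for all $i$;
- $p\to v$ whenever $p\in\overline{\rm pa}(v)$ in $G$.

This graph is acyclic. The index $t$ increases along every latent path, and confounders occur only for $t\ge2$. So the latent depth is at most $n$.

**Claim 1.** *The graph $G^*$ is a relaxation of $G$.*

Let $(\overline\Lambda,\Omega)$ come from generic parameters of $G$. For each $t$, choose $\psi^t$ with $\Omega_{Y_t,t}=\Omega_{Y_t,Z_t}\psi^t$. The parametrization of $G^*$ is polynomial, so $\mathcal V(G^*)$ also contains its values at arbitrary real noise variances.

We choose parameters inductively so that $(1,t),\dots,(t,t)$ have formal covariance matrix $(\omega_{ij})_{i,j\le t}$. Put weight one on the edges $(i,t-1)\to(i,t)$, and weights $\psi^t$ on the edges $(z,t-1)\to(t,t)$. The covariances for distinct indices $i,j<t$ are then unchanged. The covariance of $(i,t)$ and $(t,t)$ is correct for $i\in Y_t$. For $i\notin Y_t$ we correct it through the confounder. We then correct the diagonal through the noise variances.

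Finally, put weight one on $(i,n)\to i$, variance zero on the observed nodes, and weight $\overline\lambda_{pv}$ on $p\to v$. This reproduces $(\overline\Lambda,\Omega)$.

**Claim 2.** *The graph $G^*$ is rationally identifiable.*

Take any parameters of $G^*$ and fix $t$. Each variable $(j,t)$ with $j\in Z_t\cup\{t\}$ is a linear combination of the variables $(z,t-1)$ with $z\in Z_t$, plus a term independent of all $(i,t)$ with $i\in Y_t$. Later steps only rescale the rows and columns of the cross-covariance matrix of these two groups. Hence
$$\operatorname{rank}\Omega_{Y_t,Z_t\cup\{t\}}\le|Z_t|.$$

The coefficient matrix of (2.2) is generically invertible on $\mathcal V(G)$, and therefore on $\mathcal V(G^*)$. In particular, $\Omega_{Y_t,Z_t}$ generically has full column rank. So $\Omega_{Y_t,t}$ lies in its span, and (2.2) holds in $G^*$. Since the certificate is sequential, the coefficients of this system involve only $\Sigma$ and earlier columns of $\overline\Lambda$. Solving for $t=1,\dots,n$ gives rational formulas for all effects. ∎
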